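# Limits of Sigmoid Smoothing for Linear Inequalities and Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Mangasarian replaced a linear complementarity problem (LCP) by a smooth equation built from the sigmoid function, and proved that this equation is solvable for every $P_0\cap R_0$ matrix $M$. We show that their theorem has no polynomial-time version unless PosSLP, the sign problem for arithmetic circuits, is in P. Locating the solution to within $1/4$ is PosSLP-hard even when $M+M^T$ has at most one negative eigenvalue and the LCP itself is solved by forward substitution. The eigenvalue count is optimal: for positive semidefinite $M$ and rational data, the solution, whenever it exists, can be found to within $\delta$ in time polynomial in the input size and $\log(1/\delta)$. The same holds for the $l_1$ smoothing of linear inequalities when its minimizer is unique. For a smoothing parameter that is an integer multiple of $\log 2$, deciding whether this minimizer satisfies the inequalities is polynomial-time equivalent to PosSLP.

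**Key Words:** Smoothing, linear complementarity, linear inequalities, PosSLP.

**Abbreviated Title:** Limits of Sigmoid Smoothing

## 1 Introduction

The function
$$p(t,\alpha)=\frac1\alpha\log(1+e^{\alpha t}),\qquad \alpha>0,$$
is the smooth substitute for $\max\{t,0\}$ studied by Chen and Mangasarian [5]. With it, the inequalities $Ax\le b$ become the problem
$$\min_x\ f(x)=\mathbf 1^Tp(Ax-b,\alpha). \tag{1}$$
The problem $LCP(M,q)$, namely $0\le x\perp Mx+q\ge0$, becomes the equation
$$x=p(x-Mx-q,\alpha). \tag{2}$$
Write $x(\alpha)$ for the solution of either problem. The error bounds of [5] are statements about this point. In addition, Theorem 4.2 of [5] shows that (2) is solvable for $M\in P_0\cap R_0$. Theorem 2.4 of [5] shows that a minimizer of (1) satisfies $Ax\le b$ for large $\alpha$, if the inequalities have an interior point. We ask whether the first theorem can be made into an efficient algorithm, and the second into an efficient test for a given $\alpha$.

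We write $p(t)=p(t,1)$ and use the following elementary facts.

**Lemma 1.1** ***Estimates for $p$***

1. *$p(t)-p(-t)=t$, $\ p'(t)+p'(-t)=1$ and $\log p'(t)=t-p(t)$.*
2. *$p''(t)\ge e^{-|t|}/4$ and $|p'''(t)|\le p''(t)$.*
3. *$e^t/2\le p(t)\le e^t$ and $p'(t)\le e^t$ for $t\le0$.*
4. *$t^2/4-t^4/96\le p(t)+p(-t)-2\log2\le t^2/4$.*
5. *$x=p(x-y)$ if and only if $(e^x-1)(e^y-1)=1$, that is, $e^{-x}+e^{-y}=1$. In that case $x,y>0$ and $xy\le1$.*

Our measure of difficulty is PosSLP [1]: decide whether an integer built from 1 by a given sequence of additions, subtractions and multiplications is positive. With an oracle for it, one can simulate polynomially many exact rational operations and comparisons in polynomial time. It is not known to be in NP, and [3] gives conditional evidence that it is intractable.

Polynomial methods are known for monotone problems when the smoothed solutions form the central path [7, 12]. Sums of exponentials can be minimized to a small error in value in polynomial time [4, 16]. This does not by itself locate $x(\alpha)$, because the curvature can be of order $e^{-\alpha}$, which is doubly exponentially small in the input size. Hochbaum and Shanthikumar [11] locate minimizers of separable convex functions, but they use a function oracle and their running time is polynomial in the largest subdeterminant.

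Etessami and Yannakakis [8] related the location of fixed points to PosSLP, and Tarasov and Vyalyi [17] reduced PosSLP to semidefinite feasibility. Simulating arithmetic by Taylor expansion at tiny arguments is an idea found in [13]. Our algorithm settles the largest exponentials first, as in the asymptotic analysis of Cominetti and San Martín [6]. We know of no earlier hardness result for solving (1) or (2), and of no earlier polynomial algorithm for locating their solutions in the generality treated here.

The results are as follows. Section 2 collects the tools. In Section 3 we locate the minimizer of (1), when it is unique, in polynomial time. We also prove that testing its feasibility is equivalent to PosSLP when $\alpha$ is an integer multiple of $\log2$. Section 4 contains the main lower bound, for $P_0\cap R_0$ matrices whose symmetric part has at most one negative eigenvalue, and a polynomial algorithm for solvable instances with none. The lower bounds exclude polynomial algorithms only if PosSLP is not in P. They concern $x(\alpha)$ itself, and do not say that a point with a small residual is hard to find.

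A word on notation. Scalar functions act componentwise. The norm $\|\cdot\|$ and all distances refer to $l_\infty$. Rational inputs, including $\alpha$, are written in binary, and *size* means binary length. A $P_0$ matrix has nonnegative principal minors, and $M\in R_0$ means that $0$ is the only solution of $LCP(M,0)$. Positive semidefinite matrices need not be symmetric. Equivalence of problems refers to polynomial-time Turing reductions.

## 2 Circuits and Exponential Sums

An instance of PosSLP is a program $a_0=1$, $a_k=a_i\circ a_j$ for $k=1,\dots,K$, where $i,j<k$ and $\circ\in\{+,-,\times\}$. Replacing the output $a$ by $2a-1$, we assume that $a_K\ne0$ and $K\ge2$.

Let $Q_k$ map $(a_0,\dots,a_{k-1})$ to $(a_0,\dots,a_k)$, except that $Q_K$ returns only $a_K$. We write a copied entry as $a_0a_i$, and a sum or difference as $a_0a_i\pm a_0a_j$. Then $Q_k$ is a homogeneous quadratic map, and each of its components is a sum of at most two *terms* of the form $\pm a_ia_j$. Put
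$$\bar u_0=1,\quad \bar u_k=\tfrac12Q_k(\bar u_{k-1}),\quad \eta=2^{-2^K}4^{-K},\quad U_k=\{u:\|u-\bar u_k\|\le4^k\eta\}.$$

**Lemma 2.1** ***Inexact evaluation***

1. *$\|u\|\le2$ for $u\in U_k$.*
2. *If $u\in U_{k-1}$ and $\|u'-\frac12Q_k(u)\|\le\eta$, then $u'\in U_k$.*
3. *Every $u\in U_K$ has the sign of $a_K$, and $|u|\ge2^{-2^K}$.*

**Proof** Induction gives $\|\bar u_k\|\le1$, hence 1. In 2, each product $u_iu_j$ differs from its value at $\bar u_{k-1}$ by at most $3\cdot4^{k-1}\eta$, and $3\cdot4^{k-1}+1\le4^k$. For 3, homogeneity gives $\bar u_K=2^{1-2^K}a_K$, and $|a_K|\ge1$. □

The rest of this section serves the algorithms. Let $W\subset R^N$ be a rational subspace, and let $W_J$ consist of its vectors that vanish outside the index set $J$. An *elementary vector* of $W$ is a nonzero vector of minimal support. Those of $W_J$ are also elementary in $W$.

By Cramer's rule, we can compute $\kappa\ge1$ of polynomial size such that every elementary vector is a multiple of an integer vector of norm at most $\kappa$. Every $w\in W$ is a sum of at most $N$ elementary vectors $c$ with $c_iw_i>0$ whenever $c_i\ne0$ [14]. The next lemma uses this decomposition in the usual way; compare [11, 15].

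**Lemma 2.2** ***Proximity***

1. *Let $\sigma(z)=(\sigma_i(z_i))_i$ with each $\sigma_i$ strictly increasing. If $\sigma(z)\perp W$, $\sigma(z')\perp W$ and $z-z'=w+d$ with $w\in W$, then $\|w\|\le N\kappa\|d\|$.*
2. *If $w\in W$ and $|w_i|\le\epsilon$ for $i\notin J$, then $\mathrm{dist}(w,W_J)\le N\kappa\epsilon$.*

**Proof** Decompose $w$ as above. In 1, each summand $c$ satisfies $c^T(\sigma(z)-\sigma(z'))=0$. So some $i$ with $c_i\neq0$ has $w_i(w_i+d_i)\le0$. Then $|c_i|\le|w_i|\le|d_i|$, and $\|c\|\le\kappa\|d\|$. In 2, discard the summands that are not in $W_J$. Each has norm at most $\kappa\epsilon$. □

We use the ellipsoid method in the following form, obtained by applying [10, Section 4.3] to a truncated epigraph. Let $g$ be continuous and convex on a nonempty rational polytope. Suppose that $|g|$ has a known bound of polynomial size, and that $g$ can be evaluated to any number of digits in polynomial time. Then a rational point of the polytope whose value is within $\delta$ of the minimum can be found in time polynomial in the input size and $\log(1/\delta)$.

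**Lemma 2.3** ***Recovery of the flat directions*** *Suppose we are given $W$, $J$, a rational vector $r$ and positive rationals $B,\epsilon$ with $(4N\kappa)^N\epsilon\le1$. Let an unknown vector $z^*$ satisfy*
$$\|z^*\|\le B,\qquad e^{z^*}\perp W_J,\qquad \mathrm{dist}(z^*,r+W_J)\le\epsilon .$$
*Then $z^*$ can be computed to within $(4N\kappa)^N\epsilon$ in polynomial time.*

**Proof** If $W_J=\{0\}$, return $r$. Otherwise delete from $J$ the indices on which all of $W_J$ vanishes, and let $g(z)=\log\sum_{j\in J}e^{z_j}$.

Every nonzero vector of $W_J$ has a positive entry, since it is orthogonal to $e^{z^*}$. Hence $g$ has a minimizer $\hat z$ on $r+W_J$, and $e^{\hat z}\perp W_J$. Lemma 2.2 gives $\|\hat z-z^*\|\le2N\kappa\epsilon\le1$. By the ellipsoid method, find $z\in r+W_J$ with $\|z\|\le B+1$ and $g(z)\le g(\hat z)+\epsilon^2/(12N)$.

Put $d=z-\hat z$ and $\pi_j=\exp(\hat z_j-g(\hat z))$. Since $\sum_J\pi_j=1$ and $\sum_J\pi_jd_j=0$,
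$$\sum_{j\in J}\pi_j(e^{d_j}-1-d_j)=e^{g(z)-g(\hat z)}-1\le\frac{\epsilon^2}{6N}.$$
Every summand is nonnegative. Choose $j\in J$ with $z_j$ largest. Then $\pi_je^{d_j}\ge1/N$, so
$$\int_0^{d_j}te^{-t}\,dt=1-(1+d_j)e^{-d_j}\le\epsilon^2/6 .$$
This forces $|d_j|\le\epsilon$.

Take an elementary vector $c$ of $W_J$ with $c_j=1$. Then $\hat z+d_jc\in z+W_{J\setminus\{j\}}$. Let $r'$ be $z$ rounded to multiples of the initial value of $\epsilon$. We obtain
$$\mathrm{dist}(z^*,r'+W_{J\setminus\{j\}})\le2N\kappa\epsilon+\kappa\epsilon+\epsilon\le4N\kappa\epsilon .$$
Repeat with $r'$, $J\setminus\{j\}$ and $4N\kappa\epsilon$. There are at most $N$ rounds, and the rounding keeps the input of every round within one polynomial bound. □

**Lemma 2.4** *Let $\phi$ be continuous on an interval, with $\phi''(t)\ge e^{-|t|}/4$ in the interior. Let $r$ be a point of the interval, $r^*$ an interior point, $T\ge1$ and $0<\epsilon\le1$. Suppose that*
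$$\phi(r)-\phi(r^*)-\phi'(r^*)(r-r^*)<\epsilon^2e^{-T-1}/8. \tag{3}$$
*If $|r|\le T$, then $|r-r^*|\le\epsilon$. If $|r|>T$, then $\mathrm{sign}(r)\,r^*\ge T-1$.*

**Proof** The left side of (3) is the integral of $|r-t|\phi''(t)$ over the segment between $r$ and $r^*$. If the conclusion fails, this segment contains an interval of length $\epsilon$ inside $[-T-1,T+1]$. That interval contributes at least the right side of (3). □

## 3 Linear Inequalities

Throughout this section $A\in R^{m\times n}$ and $b$ are rational, and
$$Ax\le0\ \Longrightarrow\ x=0 . \tag{4}$$
By [5, Theorem 2.2], this holds exactly when (1) has a unique minimizer. Let $X=\{x:Ax\le b\}$.

**Theorem 3.1** ***Location of the minimizer*** *Under (4), for rational $\alpha,\delta>0$, the minimizer of (1) can be computed to within $\delta$ in time polynomial in the size of $(A,b,\alpha,\delta)$.*

**Proof** Multiplying $A$ and $b$ by $\alpha$, we may take $\alpha=1$. Let $x^*$ be the minimizer, $r^*=Ax^*-b$, and $W$ the range of $A$. Then $p'(r^*)\perp W$ and $r_i^*\le f(0)\le m(\|b\|+1)$. By (4), the latter inequalities confine $x^*$ to a polytope, so $\|r^*\|$ has a known bound of polynomial size.

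Let $\epsilon<1/(m\kappa)$ be a tolerance to be fixed below, and take an integer $T\ge3$ of order $\log(1/\epsilon)$ with $2e^{1-T}\le\epsilon$. Find $x$ with $f(x)-f(x^*)<\epsilon^2e^{-T-1}/8$, and put $r=Ax-b$. Since $p'(r^*)^T(r-r^*)=0$, every pair $r_i,r_i^*$ satisfies (3) with $\phi=p$.

Let $J=\{j:|r_j|>T\}$. Let $S$ be the diagonal matrix with entries $-\mathrm{sign}(r_j)$ on $J$ and $1$ elsewhere. Lemma 2.4 gives $|r_i-r_i^*|\le\epsilon$ off $J$, and $(Sr^*)_j\le1-T$ on $J$. For $w\in W_J$, Lemma 1.1 gives
$$0=w^Tp'(r^*)=\sum_{r_j>T}w_j+\sum_{j\in J}(Sw)_j\,p'((Sr^*)_j).$$
Suppose that $w$ is an integer elementary vector of norm at most $\kappa$. The first sum is then an integer, and the second has absolute value at most $m\kappa\epsilon<1$. So both vanish. Such vectors span $W_J$, so the second sum vanishes on all of $W_J$.

Define $z_j^*=\log p'((Sr^*)_j)$ on $J$ and $z_i^*=r_i^*$ elsewhere. We have shown that $e^{z^*}\perp(SW)_J$. Lemmas 1.1 and 2.2 give
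$$\|z^*-Sr^*\|\le\epsilon,\qquad \mathrm{dist}(z^*,Sr+(SW)_J)\le2m\kappa\epsilon .$$
Lemma 2.3 now yields $r^*$ to within $(4m\kappa)^{m+1}\epsilon$, provided that this number is at most 1. Since $x^*=(A^TA)^{-1}A^T(r^*+b)$, an $\epsilon$ of polynomial size suffices. □

The function $f$ is the logistic loss with offsets. Theorem 3.1 therefore computes the coefficients of a logistic regression, whenever they exist and are unique, with no assumption on conditioning. Exact questions about the minimizer are harder.

**Theorem 3.2** ***Hardness of exactness*** *From a PosSLP instance one can construct, in polynomial time, integer $A$ and $b$ such that $|A_{ij}|\le6$, the set $X$ is bounded and contains a strictly feasible point, and $x(\log2)\in X$ if and only if $a_K<0$.*

**Proof** The variables form blocks $x_0,\dots,x_K$, where $x_k$ has the dimension of $\bar u_k$. Thus $x_0$ and $x_K$ are scalars. There are four kinds of inequalities.

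(a) For each term $\sigma a_ia_j$, $\sigma=\pm1$, in component $l$ of $Q_k$, take the four inequalities
$$\epsilon_1x_{k-1,i}+\epsilon_2x_{k-1,j}-\sigma\epsilon_1\epsilon_2x_{k,l}\le1,\qquad \epsilon_1,\epsilon_2=\pm1 .$$
Each of the three positions in this group gives *weight* 2 to the variable that occupies it.

(b) Take $4x_K\le0$ and $-6x_K\le1$. This pair gives weight 27 to $x_K$.

(c) Take $-x_0\le T$, with an integer $T$ chosen below.

(d) For each scalar variable $\xi$, take one or more copies of the pair $\pm\xi\le1$, each of weight 1, until all variables have the same total weight $D\ge28$.

By (d), $X$ is bounded and (4) holds. The point with $x_K=-1/10$ and all other entries zero is strictly feasible.

Put $\alpha=\log2$, $v=\alpha x$ and $F(v)=\alpha f(x)$. An inequality $c^Tx\le1$ contributes $\varphi(c^Tv)$ to $F$, where $\varphi(t)=p(t-\log2)$. The first three derivatives of $\varphi$ at $0$ are $1/3$, $2/9$ and $2/27$. Let $\rho=2^{-T}$ and $\|v\|\le\rho$. All $O$-constants below are absolute.

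A group (a) contributes
$$H(t_1,t_2,t_3)=\sum_{\epsilon_1,\epsilon_2}\varphi(\epsilon_1t_1+\epsilon_2t_2+\epsilon_1\epsilon_2t_3),$$
evaluated at $(v_{k-1,i},v_{k-1,j},-\sigma v_{k,l})$. The function $H$ is symmetric in its arguments. At $t_3=0$ we have $\partial_3H=\int_{-t_1}^{t_1}\int_{-t_2}^{t_2}\varphi'''(s+s')\,ds'\,ds$. Hence
$$\partial_3H=\tfrac89t_3(1+O(\rho))+\tfrac8{27}t_1t_2(1+O(\rho)).$$
A pair (d) contributes the derivative $\frac49t(1+O(\rho))$ in its scaled variable $t$. The pair (b) contributes $4p'(4v_K)-6\varphi'(-6v_K)=12v_K(1+O(\rho))$. So each unit of weight contributes $\frac49$ to the linear coefficient. Inequality (c) contributes $-\rho(1+O(\rho))$.

Now set
$$\lambda_0=\frac{9\rho}{4D},\qquad\lambda_k=\frac{4\lambda_{k-1}^2}{3D},\qquad v_k=\lambda_ku_k,\qquad G_k(u)=\frac{9}{4D\lambda_k}\nabla_{v_k}F(v).$$
On $U=U_0\times\dots\times U_K$ we have $\|v\|\le\rho$. In $G_k$, the products that come from the groups of $Q_{k+1}$ add up to $O(\lambda_{k+1})=O(\rho)$. Therefore
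$$G_0(u)=u_0-1+O(\rho),\qquad G_k(u)=u_k-\tfrac12Q_k(u_{k-1})+O(\rho).$$
Choose $T=2^K+2K+c_0$, with a positive absolute constant $c_0$ so large that these errors are at most $\eta$. This $T$ has polynomial size.

By Lemma 2.1, the map $u\mapsto u-G(u)$ sends $U$ into itself. Brouwer's theorem gives a zero of $G$ in $U$, which corresponds to the unique minimizer of $F$. At this point $\|x\|\le\rho/\log2$, so every inequality other than $4x_K\le0$ holds. By Lemma 2.1, $x_K$ has the sign of $a_K$. □

This lower bound cannot be raised.

**Theorem 3.3** *Consider integer $A,b$ satisfying (4), and $\alpha=k\log2$ with $k$ a positive integer. Deciding whether $x(\alpha)\in X$ is polynomial-time equivalent to PosSLP.*

**Proof** One direction is Theorem 3.2. For the other, it suffices to decide the question with polynomially many exact rational operations and comparisons. Absorb $k$ into $A$ and $b$.

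For a positive vector $Z$ let $r(Z)=A\log Z-b\log2$, and put $r^*=r(2^{x(\alpha)})$. By repeated squaring, $e^{r(Z)}$ is obtained from $Z$ by polynomially many rational operations. So are $p'(r(Z))$ and $p''(r(Z))$.

The equations $A^Tp'(r(Z))=0$ have exactly one positive solution. Introducing a variable for each operation, we see that $e^{r_i^*}$ is the only number satisfying an existential formula of polynomial size and degree two. By quantifier elimination [2, Theorem 14.16], it is a root of a nonzero integer polynomial whose degree and coefficient sizes are at most exponential in a polynomial of the input size. Cauchy's bound then gives a polynomially bounded integer $\nu$ such that
$$r_i^*=0\quad\text{or}\quad|e^{r_i^*}-1|\ge\gamma=2^{-2^\nu}. \tag{5}$$

We reach this precision by Newton's method. Given $Z$, put $r=r(Z)$ and $h=r-r^*$, and suppose that $\epsilon=\|h\|\le1$. Let
$$\Lambda=\mathrm{diag}\,p''(r),\qquad d=-(A^T\Lambda A)^{-1}A^Tp'(r).$$
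Since $|p'''|\le p''$, we have $p'(r^*)=p'(r)-\Lambda(h+\zeta)$ with $\|\zeta\|\le e^\epsilon-1-\epsilon\le\epsilon^2$. Hence $A^T\Lambda(h+Ad+\zeta)=0$. Lemma 2.2, with $\sigma(z)=\Lambda z$ and $z'=0$, gives $\|h+Ad\|\le m\kappa\epsilon^2$.

It follows that $\|d\|\le C_1\epsilon$, with $C_1\ge1$ of polynomial size. If $C_1\epsilon\le1/2$, replace each $Z_j$ by $Z_j(1+d_j)$. Since $|\log(1+d_j)-d_j|\le d_j^2$, the new error is at most $C\epsilon^2$, where $C\ge C_1$ also has polynomial size.

Theorem 3.1 supplies a starting vector with $\epsilon\le1/(2C)$. To obtain it, replace $\log 2$ by a close rational number, which Lemma 2.2 permits, and write each $Z_j$ as an integer power of 2 times a short rational. After $\nu+3$ steps the error is at most $\gamma/8$. By (5), $r_i^*\le0$ then holds exactly when $e^{r_i}\le1+\gamma/2$. □

## 4 The Linear Complementarity Problem

With $y=Mx+q$, equation (2) reads
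$$e^{-\alpha x}+e^{-\alpha y}=\mathbf 1 . \tag{6}$$
For $M\in P_0\cap R_0$ it has a solution [5, Theorem 4.2]. The solution is unique. Indeed, two solutions would have $(x_i-x_i')(y_i-y_i')<0$ whenever $x_i\ne x_i'$, which is impossible for a $P_0$ matrix [9]. The scaled solution $\alpha x(\alpha)$ depends only on $M$ and $\alpha q$.

The lower bound rests on a block of order two that reacts to exponentially small inputs.

**Lemma 4.1** ***Amplification*** *Let $\alpha\theta\ge1$, and let $(x_1,x_2)$ solve (6) with $y_1=x_1+x_2-1+c$ and $y_2=x_1+x_2-1$. Suppose that $\alpha|c|\ge2e^{-\alpha\theta}$. If $c>0$, then $x_1<\theta$ and $x_2>1-\theta$. If $c<0$, then $x_2<\theta$.*

**Proof** Both $y_1$ and $y_2$ are positive. If $c>0$, then $y_1>c$, and so
$$e^{-\alpha x_1}=1-e^{-\alpha y_1}>1-\exp(-2e^{-\alpha\theta})\ge e^{-\alpha\theta}.$$
Thus $x_1<\theta$, and $y_2>0$ gives $x_2>1-\theta$. If $c<0$, then $y_2>|c|$ and the same estimate applies to $x_2$. □

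Let $M_0$ be the direct sum of an identity matrix and $\begin{pmatrix}1&1\\1&1\end{pmatrix}$. It is positive semidefinite.

**Theorem 4.1** ***One negative eigenvalue*** *From a PosSLP instance and a rational $\theta\in(0,1/4]$ one can construct, in polynomial time, rational $M\in R^{n\times n}$, $q$ and $\alpha_0$ with the following properties.*

1. *$M\in P_0\cap R_0$, $\|M-M_0\|_2\le\theta$, $\|q\|=1$, and $M+M^T$ has at most one negative eigenvalue.*
2. *For every $q'$, $LCP(M,q')$ is solved by forward substitution.*
3. *For every real $\alpha\ge\alpha_0$, the solution of (2) has $x_n(\alpha)>1-\theta$ if $a_K>0$, and $x_n(\alpha)<\theta$ if $a_K<0$.*

*In particular, computing $x(\alpha)$ to within $1/4$ is PosSLP-hard on these instances.*

**Proof** Each of the first $n-2$ rows will have the form $y_i=x_i-t_i$, where the *input* $t_i$ is an affine function of $x_1,\dots,x_{i-1}$. For such a row, (2) says that $x_i=p(t_i,\alpha)$.

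Let $\tau=\theta2^{-K-1}$ and $0<\epsilon\le1/2$. Give $x_1$ the input $-\tau$. We define vectors $\ell_k$ of linear forms, starting with $\ell_0=\epsilon x_1$. For each term $\pm a_ia_j$ of $Q_k$, let $g$ and $g'$ be components $i$ and $j$ of $\ell_{k-1}$. Introduce four variables with inputs
$$g+g',\qquad -g-g',\qquad g-g',\qquad g'-g,$$
and let $\mu$ be the sum of the first two minus the sum of the last two. Obtain $\ell_k$ from $\frac\epsilon2Q_k$ by replacing each product $a_ia_j$ by its $\mu$. The last two rows are
$$y_{n-1}=x_{n-1}+x_n-1+\ell_K,\qquad y_n=x_{n-1}+x_n-1 .$$
The order $n$ does not depend on $\epsilon$, and we take $\epsilon=\theta/(2n)$. Choose a power of two $T\ge2^K+2K$, of polynomial size, with $e^{-T}\le\epsilon^2/8$. Set $\alpha_0=T/\tau$.

*Properties 1 and 2.* The entries of $M-M_0$ have absolute value at most $2\epsilon$, so $\|M-M_0\|_2\le\theta$. On the hyperplane $x_{n-1}=x_n$ we thus have $x^TMx\ge(1-\theta)\|x\|_2^2$. This proves the claim on eigenvalues. The matrix $M$ is block lower triangular with $P_0$ diagonal blocks, so $M\in P_0$.

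In any $LCP(M,q')$, the first $n-2$ variables are determined one after another as positive parts of their inputs. The remaining problem has the form $y_j=x_{n-1}+x_n+c_j$ for $j=n-1,n$. It is solved by putting $\max\{-c_j,0\}$ in a coordinate with the smaller $c_j$, and zero in the other. For $q'=0$ all variables are forced to vanish, so $M\in R_0$.

*Property 3.* Let $\alpha\ge\alpha_0$, and at the solution put
$$\lambda_0=\epsilon p(-\alpha\tau),\qquad\lambda_k=\epsilon\lambda_{k-1}^2,\qquad u_k=\alpha\ell_k/\lambda_k .$$
Then $u_0=1$. Suppose that $u_{k-1}\in U_{k-1}$. Then $|\alpha g\pm\alpha g'|\le4\lambda_{k-1}$, and part 4 of Lemma 1.1 gives
$$|\alpha\mu-(\alpha g)(\alpha g')|\le(4\lambda_{k-1})^4/96\le3\lambda_{k-1}^4 .$$
Consequently
$$\|u_k-\tfrac12Q_k(u_{k-1})\|\le3\lambda_{k-1}^2\le3\lambda_0^2\le e^{-2T}\le\eta ,$$
so $u_k\in U_k$. By Lemma 2.1, $\ell_K$ has the sign of $a_K$.

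Moreover, $\lambda_K\ge\epsilon\lambda_K=(\epsilon\lambda_0)^{2^K}$ and $\lambda_0\ge\epsilon e^{-\alpha\tau}/2$. Therefore
$$\alpha|\ell_K|\ge2^{-2^K}\lambda_K\ge\left(\frac{\epsilon^2e^{-\alpha\tau}}4\right)^{2^K}\ge\left(2e^{-2\alpha\tau}\right)^{2^K}\ge2e^{-\alpha\theta}.$$
Lemma 4.1 with $c=\ell_K$ completes the proof. □

If the eigenvalue restriction is dropped, no large numbers are needed, and the LCP can have the origin as its only solution.

**Corollary 4.1** *Let $q=0$, so that $\alpha x(\alpha)$ does not depend on $\alpha$. Computing this vector to within 1 is PosSLP-hard for matrices in $P_0\cap R_0$ whose entries are multiples of $1/4$ in $[-2,2]$.*

**Proof** The proof of property 3 used only $\epsilon\le1/2$. Take $\epsilon=1/2$ and $\theta=1/4$, so that $T$ and $\alpha_0$ are powers of two.

Prepend a variable $x_0$ with input 0, and put $\omega_0=x_0$. Given the form $\omega_j$, introduce two variables with inputs $\pm\omega_j$, and let $\omega_{j+1}$ be twice their difference. At the solution, $\alpha x_0=\log2$ and $\omega_j=2^jx_0$ by Lemma 1.1.

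Now replace $q$ by $2\alpha_0x_0q$, writing each nonzero entry as one of the forms $\pm\omega_j$. The matrix keeps its block triangular structure and has the required entries. The old variables, multiplied by $\alpha$, equal $\alpha'x(\alpha')$ for the old instance, where $\alpha'=2\alpha_0\log2\ge\alpha_0$. In the last coordinate, the two cases are separated by $\alpha'/2>2$. □

**Remark 4.1** *The amplification also gives an unconditional bound on precision. Let $n=4$, with $y_1=x_1$, $y_2=x_2$, and with the block of Lemma 4.1 on $(x_3,x_4)$ driven by $c=x_1-x_2$. The solution has $x_3=x_4>1/2$. For $\alpha\ge4$, multiply the single value $x_1=p(0,\alpha)$ by $1+3e^{-\alpha/4}$ and solve the other equations exactly. Then $x_3<1/4$. To control the solution through the relative errors in (2), one therefore needs a number of digits proportional to $\alpha$.*

We now show that the negative eigenvalue in Theorem 4.1 cannot be removed, unless PosSLP is in P.

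**Theorem 4.2** ***No negative eigenvalue*** *Let $M$, $q$ and $\alpha,\delta>0$ be rational, with $M$ positive semidefinite. If (2) has a solution, it can be computed to within $\delta$ in time polynomial in the size of $(M,q,\alpha,\delta)$.*

**Proof** By scaling we may take $\alpha=1$. Let $r^*=(x^*,y^*)$ be the solution. It is positive, so linear programming finds $\bar x>0$ of polynomial size with $\bar y=M\bar x+q>0$. Monotonicity and Lemma 1.1 give
$$\bar y^Tx^*+\bar x^Ty^*\le\bar x^T\bar y+n .$$
Thus $\|r^*\|\le B$ for a known $B$ of polynomial size.

Let $\psi(t)=-\log(1-e^{-t})$, so that $y^*=\psi(x^*)$ and $x^*=\psi(y^*)$. For $t\ge0$ let $\Phi(t)=\sum_{k\ge1}e^{-kt}/k^2$. Then $\Phi'=-\psi$ and $\Phi''(t)\ge e^{-t}$ for $t>0$. The function $\Phi$ can be evaluated in polynomial time, by its series for $t\ge\log2$, and otherwise by Euler's identity $\Phi(t)+\Phi(\psi(t))=\pi^2/6-t\psi(t)$.

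With $r=(x,Mx+q)$, define
$$G(x)=x^T(Mx+q)+\sum_{i=1}^{2n}\Phi(r_i)$$
on the polytope $0\le r\le B\mathbf 1$. This function is convex, and
$$\nabla G(x^*)=y^*-\psi(x^*)+M^T(x^*-\psi(y^*))=0 .$$

Let $W=\{(d,Md):d\in R^n\}$, let $\Delta$ be a common denominator of $q$, and let $\epsilon<1/(2n\kappa\Delta)$. Choose $T\ge3$ as in the proof of Theorem 3.1. Find $x$ in the polytope with $G(x)-G(x^*)<\epsilon^2e^{-T-1}/8$.

This difference is $(x-x^*)^TM(x-x^*)$ plus the sum of the left sides of (3) with $\phi=\Phi$. So Lemma 2.4 applies to every coordinate. With $J=\{j:r_j>T\}$, we get $|r_i-r_i^*|\le\epsilon$ off $J$ and $r_j^*\ge T-1\ge2$ on $J$.

Since $x_i^*y_i^*\le1$, the set $J$ contains at most one index of each complementary pair. Every $w=(d,Md)\in W_J$ therefore has $d^TMd=0$. By semidefiniteness, $(M+M^T)d=0$. The equation $d^T\nabla G(x^*)=0$ becomes
$$\sum_{j\in J}w_j\psi(r_j^*)=q^Td. \tag{7}$$
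Let $w$ be an integer elementary vector of norm at most $\kappa$. The right side of (7) is a multiple of $1/\Delta$. Since $\psi(t)\le2e^{-t}$ for $t\ge1$, the left side has absolute value at most $2n\kappa\epsilon<1/\Delta$. So both sides vanish, and by linearity they vanish on all of $W_J$.

Define $z_j^*=\log\psi(r_j^*)$ on $J$ and $z_i^*=-r_i^*$ elsewhere. Then $e^{z^*}\perp W_J$. The bounds $e^{-t}\le\psi(t)\le e^{-t}/(1-e^{-t})$ give $0\le t+\log\psi(t)\le\psi(t)$, and hence $\|z^*+r^*\|\le\epsilon$. By Lemma 2.2,
$$\mathrm{dist}(z^*,-r+W_J)\le4n\kappa\epsilon .$$
Lemma 2.3 with $N=2n$ yields $r^*$ to within $(8n\kappa)^{2n+1}\epsilon$, provided that this number is at most 1. An $\epsilon$ of polynomial size suffices. □

**Remark 4.2** *Theorem 4.2 does not extend to exact comparisons unless PosSLP is in P. In the proof of Theorem 4.1, replace the last two variables by one variable with input $\ell_K$. Then $\|M-I\|_2\le\theta$, so $M$ is positive definite, and the last component of $x-y$ has the sign of $a_K$.*

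Table 1 collects the results.

| Problem | Locating $x(\alpha)$ | Exact sign tests at $x(\alpha)$ |
|---|---|---|
| Linear inequalities satisfying (4) | polynomial | feasibility is equivalent to PosSLP for $\alpha=k\log2$ |
| Solvable equation (2), $M$ positive semidefinite | polynomial | PosSLP-hard |
| Equation (2), $M\in P_0\cap R_0$, at most one negative eigenvalue of $M+M^T$ | PosSLP-hard | PosSLP-hard |

Table 1: Complexity of the smoothed problems
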